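# The frequency threshold and the excitation level of an adaptive identifier for infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive identifier of Chattopadhyay, Sukumar and Natarajan estimates transfer function coefficients up to order $n$ from the response to $n+1$ harmonics of a frequency $\omega_n\ge 1/(n+1)$. We determine how far its convergence theorem can be extended for a class of stable plants containing all three of their examples. The transfer function is a coprime ratio, in either order, of a monic polynomial of known degree without imaginary zeros and an entire function of exponential type $\tau$. The latter has only finitely many known coefficients and at most root-exponential growth on the imaginary axis. For bounded $(\omega_n)$ and with no excitation hypothesis, the estimates converge to the true values if $\tau\limsup\omega_n<\theta_*$ and fail to do so if $\tau\limsup\omega_n>\theta_*$, where
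$$\theta_*=\arccos(\sqrt3-1)+\sqrt{2\sqrt3-3}=1.4307\ldots$$
Below this threshold we prove lower and upper bounds for the level of persistent excitation, which match to leading order when the zeros of the polynomial lie in the closed unit disc. The level stays bounded away from zero as $n\to\infty$ if the frequency is held fixed. Just above the threshold, a pure delay is identified as having zero delay and negative gain.

*Keywords:* Adaptive identification, constrained equilibrium measure, delay system, irrational transfer function, persistency of excitation.

## 1. Introduction

The speed of a gradient identifier and its sensitivity to disturbances are governed by the smallest eigenvalue of the Gram matrix of its regressor, which we call the excitation level [12]. For infinite-dimensional plants, persistency of excitation was studied in [7], and qualitative notions of infinite order appear in the recent work [10]. Quantitative results face an obstruction: no continuous signal with values in an infinite-dimensional Hilbert space has a positive excitation level [5, Remark 4.2]. One might therefore expect an identifier of order $n$ to deteriorate as $n$ grows.

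Chattopadhyay, Sukumar and Natarajan [6] introduced an identifier of order $n$ for stable plants whose transfer function is a ratio of two power series. It needs one input, one output and no good initial guess. They prove that its asymptotic error vanishes as $n\to\infty$, provided the excitation level dominates a certain tail of the two series. They note that no analytical estimate of the level is available, and check the hypothesis numerically with the fundamental input frequency $\omega_n=1/(n+1)$. They also name faster convergence as a goal for further work.

In this work we estimate the level and find the range of frequencies for which the identifier works. We suppose that one of the two series is a monic polynomial and that the other has exponential type $\tau$; the precise conditions are in Assumption 2.1. In the examples of [6], $\tau$ is the delay, the travel time of the wave, or zero for the heat equation. Under that assumption we prove the following.

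1. For bounded $(\omega_n)$, the asymptotic error is exponentially small in $n$ if $\tau\limsup\omega_n<\theta_*$. Some fixed coefficient is not recovered if $\tau\limsup\omega_n>\theta_*$ (Theorem 4.3). So the critical length of the integration window is about $4.39\,\tau$.
2. At a fixed frequency below the threshold, the excitation level is bounded below independently of large $n$. With the frequencies used in [6], it is $(8.18\ldots)^{-n+o(n)}$ in each of their examples (Theorem 4.2 and Example 5.2).
3. The hypothesis of [6] excludes the uniform regime for their delay example. There it forces $\omega_n=O(n^{-1/2})$ and a level of at most $e^{-c\sqrt n}$ (Proposition 4.4).
4. Moving the pole of the regressor filter raises the threshold to any value below $\pi$. No method based on the steady-state response to the same harmonics can exceed $\pi$ on this class (Theorem 4.3 and Example 5.3).

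The closest results that we know outside [6] belong to approximation theory. Equispaced interpolation of exponentials has a threshold of six points per wavelength [17]. Polynomials bounded on a grid are governed by the constrained equilibrium problem of Rakhmanov [14, 15], extended to external fields in [8]; see also [1]. The smallest eigenvalue of the Hankel matrices of a fixed measure decays at least exponentially if the support is compact [3, 18], and is bounded below exactly when the moment problem is indeterminate [2].

We borrow the constrained equilibrium problem from these works, the discretization of potentials from [15, 16], and the passage to Paley–Wiener limits from [11] (see [9] for recent developments). Our measure varies with $n$, depends on the plant and omits the zero frequency. A uniform excitation level also requires estimates that lose no power of $n$. We solve the equilibrium problem for the filter of [6] explicitly and prove such estimates.

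Section 2 describes the plants and the identifier. Section 3 contains the polynomial estimates and Section 4 the main results. Three examples follow in Section 5, and Section 6 lists what remains open.

*Notations:* We write $j=\sqrt{-1}$, $N=n+1$ and $\mathcal N=\{\pm1,\ldots,\pm N\}$. For an entire function $f$, $\|f\|_2$ is the Euclidean norm of its Taylor coefficients at zero, so $\|f\|_2\le\max_{|s|=1}|f(s)|$. We call $f$ real if these coefficients are real. Its exponential type is $\limsup_{|s|\to\infty}|s|^{-1}\log^+|f(s)|$. Positive constants $C,c$ may change from line to line. They may depend on the plant and on the fixed parameters of a statement, but not on $n$ or on a varying frequency.

## 2. Problem Statement

As in [6], let $\Sigma$ be an exponentially stable single-input single-output linear system. Its transfer function $G$ is bounded and analytic on $\operatorname{Re}s>\gamma$ for some $\gamma<0$. Its response to a sinusoid is a sinusoid plus a transient that is square-integrable against a growing exponential. Moreover $G=P/Q$, where $P=\sum p_ks^k$ and $Q=\sum q_ks^k$ are real entire functions of finite exponential type.

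> **Assumption 2.1.** Either $(P,Q)=(F,R)$ (case I) or $(P,Q)=(R,F)$ (case II), where:
>
> (i) $R$ is a monic polynomial of known degree $d\ge0$, with no zero on the imaginary axis and none in common with $F$. Any of its $d$ lower coefficients may be unknown.
>
> (ii) For some integer $L\ge0$, all coefficients of $F$ of index at least $L$ are unknown.
>
> (iii) $|F(j\nu)|\le Ce^{C|\nu|^{1/2}}$ for real $\nu$.

This assumption is in force throughout. In case I, (iii) is automatic because $G$ is bounded. Let $\tau$ be the exponential type of $F$. Let $\rho\ge1$ be the smallest number such that all zeros of $R$ lie in $|s|\le\rho$.

We recall the identifier. Choose $\omega_n\ge1/N$ and set
$$u_n(t)=\sum_{m=1}^N\sin(m\omega_nt),\qquad E_n(s)=\Big(1+\frac{s}{\sigma N\omega_n}\Big)^{-N}.\tag{2.1}$$
In [6] the filter parameter is $\sigma=1$. Let $y_n$ be the response to $u_n$. The regressor $\Phi_n\in\mathbb R^{2N}$ consists of the outputs of the filters $s^kE_n(s)$, $0\le k\le n$, driven first by $u_n$ and then by $-y_n$. It is zero for negative time.

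Let $\alpha_n$ collect the unknown entries of $(p_0,\ldots,p_n,q_0,\ldots,q_n)$. Replacing them by estimates $\bar\alpha_n$ gives a vector $\bar\beta_n$. With a gain $\Gamma>0$, the update law is
$$\dot{\bar\alpha}_n=-\Gamma\,\nabla_{\bar\alpha_n}\int_{t-2\pi/\omega_n}^t\big(\bar\beta_n^\top\Phi_n(t')\big)^2\,dt'.\tag{2.2}$$

Let $\phi_n$ be the part of $\Phi_n$ that multiplies $\bar\alpha_n$, and put $M_n(t)=\int_{t-2\pi/\omega_n}^t\phi_n\phi_n^\top$. The *excitation level* $\kappa_n^*$ is the smallest eigenvalue of $M_n=\lim_{t\to\infty}M_n(t)$. In steady state the slowest mode of (2.2) decays at the rate $2\Gamma\kappa_n^*$. A periodic disturbance in the equation error, of unit $L^2$ norm per period, moves the equilibrium by as much as $(\kappa_n^*)^{-1/2}$, whatever the value of $\Gamma$.

Theorem 3.5 of [6] assumes that, for all large $n$, there are $\kappa_n>0$ with $M_n(t)\ge\kappa_nI$ for large $t$ and
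$$\lim_{n\to\infty}\frac{N^{5/2}}{\omega_n\kappa_n}\sum_{k\ge N}(|p_k|+|q_k|)(N\omega_n)^{n+k}=0.\tag{2.3}$$
Its conclusion is
$$\lim_{n\to\infty}\limsup_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n\|_2=0.\tag{2.4}$$
Necessarily $\kappa_n\le\kappa_n^*$, and $M_n(t)\ge\frac12\kappa_n^*I$ holds for large $t$.

> **Problem 2.2.** Determine the size of $\kappa_n^*$ and the frequency sequences for which (2.4) holds.

The answer involves the following quantities. Define $\varphi\in(0,\pi/3)$ and $\theta$ by
$$\sigma^2=\frac{\sin^2\varphi}{2\cos\varphi-1},\qquad\theta=\varphi+\frac{2\cos\varphi-1}{\sin\varphi}.\tag{2.5}$$
Here $\varphi$ increases with $\sigma$, and $d\theta/d\varphi=1-(2-\cos\varphi)/\sin^2\varphi<0$. So $\theta$ decreases from $\infty$ to $\pi/3$ as $\sigma$ increases, and it equals $\pi$ at a unique $\sigma_0\approx0.336$. **We fix $\sigma>\sigma_0$, so that $\theta<\pi$.** For $\sigma=1$ we get $\cos\varphi=\sqrt3-1$ and $\theta=\theta_*$.

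Put $a=\sin(\varphi/2)$, $r=\cos(\varphi/2)$ and
$$H(y)=\int_0^y\bigg[\frac{1-4a^2}{t+2a\sqrt{t^2+r^2}}+2\arctan\frac a{\sqrt{t^2+r^2}}\bigg]dt.\tag{2.6}$$
This function is increasing and concave, with $H(0)=0$ and $H'(0)=\theta$.

## 3. Polynomial Estimates

The filter gives the $m$th harmonic the weight
$$w_m=|E_n(jm\omega_n)|^2=e^{-2NV(m/N)},\qquad V(x)=\tfrac12\log(1+x^2/\sigma^2).$$
Define $\lambda(x)=1$ for $r\le|x|\le1$ and
$$\lambda(x)=\frac2\pi\bigg[\arctan\frac a{\sqrt{r^2-x^2}}+\frac{a\sqrt{r^2-x^2}}{\sigma^2+x^2}\bigg]\quad\text{for }|x|<r.$$
Its potential $g(z)=\int_0^1\log|1-z^2/t^2|\,\lambda(t)\,dt$ is continuous on $\mathbb C$ and even in $\operatorname{Re}z$ and $\operatorname{Im}z$. The first lemma identifies $\lambda$ as the equilibrium density for the field $V$ under the constraint $\lambda\le1$. It is proved in Appendix A.

> **Lemma 3.1.**
>
> (a) $\varphi/\pi\le\lambda\le1$, $\int_0^1\lambda=\frac12$ and $\max_{[0,1/2]}\lambda<1$.
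>
> (b) $g=V$ on $[-r,r]$ and $g\ge V$ on $[-1,1]$. On the real line, $g-V$ is Lipschitz near $\pm r$.
>
> (c) $\partial_yg(x+jy)\to\theta$ as $x+jy\to0$ with $y>0$.
>
> (d) $g(\operatorname{Re}z)\le g(z)\le g(j|z|)=H(|z|)\le\theta|z|$, and $g$ increases on $[1,\infty)$.

Next we replace a density by a set of integers. The loss in this step depends on $|z|$ but not on $N$.

> **Lemma 3.2.** Let $\mu:[0,N]\to[0,1]$ be measurable and $U(z)=\int_0^N\log|1-z^2/t^2|\,\mu(t)\,dt$. There is a set $S\subset\{1,\ldots,N\}$ with $\lceil\int_0^N\mu\rceil$ elements, containing each $m$ with $\int_{m-1}^m\mu=1$, such that $\Pi(z)=\prod_{m\in S}(1-z^2/m^2)$ satisfies
> $$(2+|z|)^{-C_0}\le\frac{|\Pi(z)|\,e^{-U(z)}}{\min\{1,\operatorname{dist}(z,\pm S)\}}\le(2+|z|)^{C_0}\qquad\forall z\notin\pm S.$$
> Here $\pm S=S\cup(-S)$ and $C_0$ is an absolute constant.

*Proof.* Extend $\mu$ by zero and let $S$ consist of those $m$ with $\lceil\int_0^m\mu\rceil>\lceil\int_0^{m-1}\mu\rceil$. These increments are $0$ or $1$, so $S$ has the stated size and elements. The function $\Delta(t)=\#(S\cap[0,t])-\int_0^t\mu$ satisfies $|\Delta|\le1$.

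Replace $\log|1-z^2/t^2|$ by
$$k(t)=\log^+|t-z|+\log^+|t+z|-2\log^+t.$$
Since $\mu\le1$, we have $U(z)=\int k\mu+O(1)$. Since $\pm S$ consists of integers, we have
$$\log|\Pi(z)|=\sum_{m\in S}k(m)+\log\min\{1,\operatorname{dist}(z,\pm S)\}+O(1).$$
As $\Delta(0)=k(\infty)=0$, integration by parts bounds $|\int k\,d\Delta|$ by the total variation of $k$. On $[0,2|z|+2]$ each of the three logarithms has at most two monotone pieces and is at most $\log(3|z|+2)$. Beyond this interval $|k'(t)|\le3|z|^2/t^3$. So the variation is $O(\log(2+|z|))$. ∎

The following inequality underlies both the lower bound on $\kappa_n^*$ and the failure above the threshold.

> **Proposition 3.3.** Fix $B>0$. For all large $n$, every complex polynomial $p$ of degree at most $n+d$ with $w_m^{1/2}|p(m)|\le e^{B|m|^{1/2}}$ on $\mathcal N$ satisfies
> $$|p(z)|\le C\exp\big(Ng(z/N)+C|z|^{2/3}\big)\qquad\forall z\in\mathbb C.$$

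*Proof.* Let $\mu_1(t)=c_1(1+t)^{-1/3}$ on $[0,N/2]$ and $\mu_1=0$ elsewhere. By Lemma 3.1(a) we can fix $c_1>0$ so that $\mu(t)=\lambda(t/N)+\mu_1(t)\le1$. The potential of $\mu$ is $Ng(z/N)+U_1(z)$, where $U_1$ is the potential of $\mu_1$. We have
$$U_1(z)\le c_1\int_0^\infty\log(1+|z|^2/t^2)\,t^{-1/3}dt=C|z|^{2/3}.$$

For a lower bound let $1\le x\le N$ and $I(T)=\int_0^T\log|1-x^2/t^2|\,dt$. This function increases up to $T=x/\sqrt2$ and then decreases to $I(\infty)=0$, so $I\ge0$. Also $I(T)\ge T$ for $T\le x/2$. Hence
$$U_1(x)=I(N/2)\mu_1(N/2)+\int_0^{N/2}I\,|\mu_1'|\ge\int_0^{x/2}T|\mu_1'(T)|\,dT\ge cx^{2/3}.$$

Apply Lemma 3.2 to $\mu$. Since $g\ge V$ on $[-1,1]$, for $m\in\pm S$ we obtain
$$|\Pi'(m)|\ge(2+|m|)^{-C_0}w_m^{-1/2}e^{c|m|^{2/3}},\qquad\Big|\frac{\Pi(z)}{z-m}\Big|\le Ce^{Ng(z/N)+C|z|^{2/3}}.$$
The degree of $\Pi$ is at least $N+cN^{2/3}$, which exceeds $n+d$ for large $n$. Lagrange's formula therefore gives
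$$p(z)=\sum_{m\in\pm S}\frac{p(m)}{\Pi'(m)}\,\frac{\Pi(z)}{z-m}.$$
The claim follows because $\sum_{m\ge1}(2+m)^{C_0}e^{Bm^{1/2}-cm^{2/3}}<\infty$. ∎

We now show that the exponent $Ng(z/N)$ is attained.

> **Lemma 3.4.** For all large $n$ there is a real even polynomial $\Psi(z)=z^{2L}(1+O(z^2))$ of degree at most $n$, with all zeros in $[-N,N]$, such that:
>
> (a) $|\Psi(z)|\le C(2+|z|)^{-1}e^{Ng(z/N)}$ for all $z$;
>
> (b) $|\Psi(z)|\ge(2+|z|)^{-C}e^{Ng(z/N)}$ if $\operatorname{dist}(z,[-N,N])\ge1$;
>
> (c) $w_m^{1/2}|\Psi(m)|\le C/|m|$ for $m\in\mathcal N$.

*Proof.* Fix an integer $\ell\ge L+C_0+1$. Obtain $\mu$ from $\lambda(t/N)$ by removing the initial interval $[0,t_0]$ of mass $\ell$. By Lemma 3.1(a), $t_0\le\pi\ell/\varphi$. Thus the potential of $\mu$ is $Ng(z/N)-2\ell\log(2+|z|)+O(1)$, uniformly in $z$ and $N$.

Take $\Pi$ from Lemma 3.2 and set $\Psi=z^{2L}\Pi$. Its degree is $2L+2\lceil N/2-\ell\rceil\le n$, and (a) and (b) follow from Lemma 3.2. For $|m|<rN+1$, (c) follows from (a) and Lemma 3.1(b). For $|m|\ge rN+1$ we have $\mu=1$ on $[|m|-1,|m|]$, so $\Psi(m)=0$. ∎

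Interpolation at the zeros of $\Psi$ approximates $F$ well at all frequencies below the threshold.

> **Proposition 3.5.** Fix $\bar\omega,A,\rho_1>0$ with $\tau\bar\omega<\theta$. There is $\eta>0$ with the following property. For all large $n$ and all $\omega\in[1/N,\bar\omega]$, there is a real polynomial $F_n$ of degree at most $n$, whose coefficients of index below $L$ are those of $F$, such that
> $$\max_{|s|\le\rho_1}|F-F_n|\le\delta_n,\qquad\max_{m\in\mathcal N}w_m^{1/2}|(F-F_n)(jm\omega)|\le\delta_n,$$
> where $\delta_n=e^{-\eta N-A/\omega}$. This holds for every real entire $F$ of type $\tau$ satisfying Assumption 2.1(iii).

*Proof.* Choose $\theta'\in(\tau\bar\omega,\theta)$. By Lemma 3.1(b, c) there is $\varepsilon\in(0,r)$ such that $g(x+jy)\ge\theta'|y|$ for $|x|,|y|\le\varepsilon$. By Lemma 3.1(b, d), $g(x+jy)\ge V(\varepsilon)$ for $|x|\ge\varepsilon$.

Take $\delta\in(0,\varepsilon)$ with $\tau\bar\omega\delta<V(\varepsilon)$, and let $\mathcal R$ be the boundary of the rectangle $|x|\le2$, $|y|\le\delta$. Then for some $\eta>0$,
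$$g(\zeta)\ge\tau\bar\omega|\operatorname{Im}\zeta|+5\eta\qquad\forall\zeta\in\mathcal R.$$
The Phragmén–Lindelöf principle and Assumption 2.1(iii) give $|F(s)|\le C_\epsilon e^{\tau|\operatorname{Re}s|+\epsilon|s|}$ for each $\epsilon>0$; see [4, Chapter 5]. Put $f(z)=F(j\omega z)$. By Lemma 3.4(b), $|f/\Psi|\le e^{-4\eta N}$ on $N\mathcal R$ for large $n$, uniformly in $\omega\le\bar\omega$.

Let $p$ interpolate $f$ at the zeros of $\Psi$, counted with multiplicity. Hermite's formula reads
$$f(z)-p(z)=\frac{\Psi(z)}{2\pi j}\oint_{N\mathcal R}\frac{f(\zeta)\,d\zeta}{\Psi(\zeta)(\zeta-z)}.$$
With $\eta'=\min\{\delta/2,\eta/\theta\}$, it gives $|f-p|\le Ce^{-4\eta N}|\Psi|$ on $[-N,N]$ and on $|z|\le\eta'N$. By Lemma 3.4(a, c), both $|f-p|$ on this disc and $w_m^{1/2}|(f-p)(m)|$ on $\mathcal N$ are at most $e^{-2\eta N}$ for large $n$.

The polynomial $F_n(s)=p(s/(j\omega))$ is real, by the symmetry of the nodes, and matches $2L$ coefficients of $F$. It has the required properties if $N\omega\ge\Omega_0=\max\{A/\eta,\rho_1/\eta'\}$.

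If $N\omega<\Omega_0$, let $F_n$ be the Taylor polynomial of degree $n$ instead. Its error on the fixed disc $|s|\le\Omega_0$ decays faster than any exponential in $N$, whereas $\delta_n\ge e^{-(\eta+A)N}$. ∎

## 4. Excitation Level and Frequency Threshold

In this section we abbreviate $\omega=\omega_n$, $\Omega=N\omega$ and $s_m=jm\omega$. Let $W_m=1$ in case I and $W_m=|G(s_m)|$ in case II. By Assumption 2.1,
$$ce^{-C|m\omega|^{1/2}}\le W_m\le C.\tag{4.1}$$
Put $|f|_n^2=\sum_{m\in\mathcal N}w_mW_m^2|f(s_m)|^2$.

A pair $(\bar F,\bar R)$ of real polynomials of degree at most $n$ is *admissible* if it has the known coefficients of $(F,R)$. A *variation* is a difference $(\tilde F,\tilde R)$ of two admissible pairs. In particular, $\deg\tilde R<d$.

> **Lemma 4.1.** For $n\ge\max\{d,L\}$, every solution of (2.2) has a limit $\alpha_n^\infty$ as $t\to\infty$. The corresponding pair $(\bar F_n,\bar R_n)$ minimizes $|\bar F-F\bar R/R|_n$ among admissible pairs. Moreover
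> $$\kappa_n^*=\frac\pi{2\omega}\min\frac{|\tilde F-F\tilde R/R|_n^2}{\|\tilde F\|_2^2+\|\tilde R\|_2^2},\tag{4.2}$$
> where the minimum is over nonzero variations.

*Proof.* Let $\bar\beta$ be the coefficient vector of $(\bar P,\bar Q)$. In steady state, $\bar\beta^\top\Phi_n$ is a sum of $N$ harmonics with amplitudes $|E_n(\bar P-G\bar Q)(s_m)|$. In both cases these equal $w_m^{1/2}W_m|(\bar F-F\bar R/R)(s_m)|$. By orthogonality the steady-state cost is $\frac\pi{2\omega}|\bar F-F\bar R/R|_n^2$, which gives (4.2).

Let $\alpha^*$ minimize this cost and put $x=\bar\alpha_n-\alpha^*$. Then $\dot x=-2\Gamma M_n(t)x+h(t)$. The steady-state part of $h$ vanishes by minimality, so $h$ and $M_n(t)-M_n$ are integrable on $[0,\infty)$. Since $M_n(t)\ge0$, $x$ is bounded. Hence $\dot x+2\Gamma M_nx$ is integrable, and $x$ converges to an element of $\ker M_n$. ∎

Recall $H$ from (2.6) and the radius $\rho$ defined below Assumption 2.1.

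> **Theorem 4.2.** Fix $\bar\omega>0$, with $\tau\bar\omega<\theta$ if $d>0$. For all large $n$ and all $\omega\in[1/N,\bar\omega]$,
> $$-2NH\Big(\frac\rho{N\omega}\Big)-C\omega^{-2/3}\le\log\kappa_n^*\le-2NH\Big(\frac1{N\omega}\Big)+C\omega^{-2/3}.\tag{4.3}$$
> In particular, for frequencies in this range, $\liminf\kappa_n^*>0$ if and only if $\liminf\omega_n>0$.

*Proof.* Since $\omega\le\bar\omega$, constants and powers of $\omega$ can be absorbed into $\exp(C\omega^{-2/3})$.

*Upper bound.* Use in (4.2) the variation $\tilde F(s)=\Psi(s/(j\omega))$, $\tilde R=0$. By Lemma 3.4(c), $|\tilde F|_n\le C$. If $\omega\le1/2$, the Cauchy–Schwarz inequality, Lemma 3.4(b) and $H'\le\theta$ give
$$\|\tilde F\|_2\ge\omega^{1/2}|\tilde F(1-\omega)|\ge c\,\omega^Ce^{NH(1/\Omega)}.$$
If $\omega>1/2$, it suffices to note that $\|\tilde F\|_2\ge\omega^{-2L}$ and $NH(1/\Omega)\le2\theta$.

*Lower bound.* Let $\Lambda$ denote quantities of the form $\exp(NH(\rho/\Omega)+C\omega^{-2/3})$, where $C$ may increase from line to line. Take a variation and put $\varepsilon=|\tilde F-F\tilde R/R|_n$. We must show that $\|\tilde F\|_2+\|\tilde R\|_2\le\Lambda\varepsilon$.

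If $d=0$, then $\tilde R=0$. By (4.1), Proposition 3.3 applies to a multiple of $\tilde F(j\omega z)$. It gives $\max_{|s|=1}|\tilde F|\le\Lambda\varepsilon$, as required.

Let $d>0$. Take $F_n$ from Proposition 3.5 with $\rho_1=\rho+\bar\omega$ and with $A$ to be chosen. The polynomial
$$Y=R\tilde F-F_n\tilde R=R\,(\tilde F-F\tilde R/R)+(F-F_n)\tilde R$$
has degree at most $n+d$ and satisfies
$$w_m^{1/2}|Y(s_m)|\le Ce^{C|m|^{1/2}}(\varepsilon+\delta_n\|\tilde R\|_2).$$
Proposition 3.3 bounds $Y$ on $|s|\le\rho+\omega$. Since $|F-F_n|\le\delta_n$ there, the function $Z=R\tilde F-F\tilde R$ satisfies
$$\max_{|s|\le\rho+\omega}|Z|\le\Lambda(\varepsilon+\delta_n\|\tilde R\|_2).\tag{4.4}$$

At a zero of $R$ of multiplicity $i$, the derivatives of $Z$ and $-F\tilde R$ of order below $i$ agree. These $d$ numbers determine $\tilde R$ through a fixed invertible linear map, because $F$ does not vanish at the zeros of $R$ and $\deg\tilde R<d$. Cauchy's estimates on discs of radius $\omega$ therefore give
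$$\|\tilde R\|_2\le\Lambda(\varepsilon+\delta_n\|\tilde R\|_2).$$
The constant in $\Lambda$ does not depend on $A$, so we can choose $A$ with $\Lambda\le e^{A/\omega}$. Then $\Lambda\delta_n\le1/2$ for large $n$, and $\|\tilde R\|_2\le2\Lambda\varepsilon$. Finally, $\tilde F=(Z+F\tilde R)/R$ and $|R|\ge\omega^d$ on $|s|=\rho+\omega$. Hence (4.4) gives $\|\tilde F\|_2\le\Lambda\varepsilon$.

The last assertion of the theorem follows from the concavity bounds
$$H(1)/\omega\le NH(1/\Omega)\le NH(\rho/\Omega)\le\theta\rho/\omega.\tag{4.5}$$
∎

We come to the main result. For the unmodified identifier of [6], $\theta=\theta_*$.

> **Theorem 4.3.** Let $\omega^*=\limsup\omega_n$, and let the gains and initial estimates be arbitrary.
>
> (a) If $\omega^*<\infty$ and $\tau\omega^*<\theta$, then $\|\alpha_n^\infty-\alpha_n\|_2\le e^{-cn}$ for all large $n$.
>
> (b) Let $\tau>0$ and $\tau\omega^*>\theta$. If $\omega^*=\infty$, suppose also that $F$ grows at most polynomially on the imaginary axis. Then some coefficient of $\bar F_n$ or $\bar R_n$, of fixed index, does not converge to its true value. In particular, (2.4) fails.

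*Proof.* (a) Choose $\bar\omega>\omega^*$ with $\tau\bar\omega<\theta$. By (4.3) and (4.5) there is $A$ with $\kappa_n^*\ge e^{-2A/\omega}$ for large $n$. Take $F_n$ from Proposition 3.5 with this $A$ and $\rho_1=1$.

The pair $(F_n,R)$ is admissible and has residual $|F_n-F|_n\le C\sqrt N\delta_n$. The residual of $(\bar F_n,\bar R_n)$ is no larger. Applying (4.2) to the difference of the two pairs gives
$$\|\bar F_n-F_n\|_2^2+\|\bar R_n-R\|_2^2\le\frac{CN\delta_n^2}{\omega\kappa_n^*}\le CN^2e^{-2\eta N}.$$
Together with $\|F_n-F\|_2\le\delta_n$, this proves (a).

(b) Suppose that every coefficient converges to its true value. Pass to a subsequence along which $\omega_n\to\omega^*$ and $\omega_n\ge\omega_0>0$. We use the normal equations to turn boundedness of the first few coefficients into a global bound for $\bar F_n$.

Let $\ell=\max\{L,d+1\}$ and let $n'$ be the largest odd integer not exceeding $n/(3\ell)$. The rescaled Chebyshev polynomial
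$$T(s)=\frac\Omega{n'}\sinh\Big(n'\operatorname{arsinh}\frac s\Omega\Big)=s+O(s^3)$$
is real, has degree $n'$ and satisfies $|T(s_m)|\le\Omega/n'\le C\omega$. On $|s|\le\omega_0/2$ we have $|T(s)|\le\omega_0\sinh(2|s|/\omega_0)$. So each coefficient of $T$ of fixed index is bounded in $n$.

By solving a triangular system with unit diagonal, we find bounded real numbers $b_i$ such that $B_n=\sum_{i<3\ell}b_iT^i$ has the same first $3\ell$ coefficients as $\bar F_n$. Then $\deg B_n\le n$ and $|B_n(s_m)|\le C\omega^{3\ell}$.

The polynomial $X=\bar F_n-B_n$ is divisible by $s^{3\ell}$, so $(X/s^{2\ell},0)$ is a variation. Put $f_n=F\bar R_n/R$. Since $s_m^{2\ell}=(-1)^\ell(m\omega)^{2\ell}$, the normal equation for this variation is
$$\operatorname{Re}\sum_{m\in\mathcal N}\frac{w_mW_m^2}{m^{2\ell}}\,(X+B_n-f_n)(s_m)\,\overline{X(s_m)}=0.$$
In both cases $W_m|f_n(s_m)|\le C|\bar R_n(s_m)|\le C|m\omega|^d$. Since $\ell>d$, the Cauchy–Schwarz inequality yields
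$$\sum_{m\in\mathcal N}\frac{w_mW_m^2}{m^{2\ell}}|X(s_m)|^2\le\sum_{m\in\mathcal N}\frac{w_mW_m^2}{m^{2\ell}}|(f_n-B_n)(s_m)|^2\le C\omega^{6\ell}.$$
Thus $w_m^{1/2}W_m|\bar F_n(s_m)|\le C\omega^{3\ell}|m|^\ell$.

If $\omega^*<\infty$, we bound $W_m$ from below by (4.1). If $\omega^*=\infty$, the additional hypothesis gives $W_m\ge c|m\omega|^{-C}$. In either case $w_m^{1/2}|\bar F_n(s_m)|\le C\omega^{C_1}e^{C|m|^{1/2}}$ for a fixed $C_1$. Proposition 3.3 and Lemma 3.1(d) now give
$$|\bar F_n(s)|\le C\omega^{C_1}\exp\big(\theta|s|/\omega+C|s/\omega|^{2/3}\big)\qquad\forall s\in\mathbb C.$$

If $\omega^*<\infty$, the $\bar F_n$ form a normal family and so converge locally uniformly to $F$. Hence $\tau\le\theta/\omega^*$, a contradiction. If $\omega^*=\infty$, Cauchy's estimate on $|s|=\omega$ shows that all coefficients of index above $C_1$ tend to zero. Then $F$ is a polynomial, contradicting $\tau>0$. ∎

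Theorem 4.2 also shows how much of this range the hypothesis (2.3) can reach.

> **Proposition 4.4.**
>
> (a) If $N\omega_n^2$ is bounded and $e\tau\limsup N\omega_n^2<1$, then (2.3) holds with $\kappa_n=\kappa_n^*/2$.
>
> (b) Let $F(s)=Ke^{-\tau s}$ with $K\ne0$, $\tau>0$ and $L=0$. If (2.3) holds with $0<\kappa_n\le\kappa_n^*$, then $e\tau N\omega_n^2<1$ for large $n$ and
> $$\kappa_n^*\le\exp\big(-(2\theta-o(1))\sqrt{e\tau n}\big).$$

*Proof.* (a) Here $\omega_n\to0$, so $\kappa_n^*\ge e^{-AN/\Omega}$ for some $A$ and all large $n$. Choose $\tau'>\tau$ with $e\tau'\limsup N\omega_n^2<1$. For large $k$, the $k$th coefficient of $F$ has modulus at most $(e\tau'/k)^k$. So the ratio in (2.3) is at most
$$CN^{7/2}\big(e\tau'e^{A/\Omega}\,\Omega^2/N\big)^N.$$
Considering $\Omega\le N^{1/4}$ and $\Omega>N^{1/4}$ separately shows that the base is eventually below a constant less than one.

(b) The variation $(1,0)$ gives $\omega\kappa_n^*\le CN$. Keeping only the term $k=N$ and using Stirling's formula, the ratio in (2.3) is at least $c(N/\Omega)(e\tau\Omega^2/N)^N$. This expression increases with $\Omega$ and is of order $\sqrt N$ when $e\tau\Omega^2=N$. Hence $e\tau\Omega^2<N$ for large $n$.

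It follows that $NH(1/\Omega)\ge(\theta-o(1))\sqrt{e\tau N}$. Since $\omega_n\to0$, (4.5) shows that the error term in (4.3) is $o(NH(1/\Omega))$. ∎

**Remark 4.5.** At a fixed frequency, the diagonal entry of $M_n$ belonging to the coefficient of $s^n$ grows faster than any exponential in $n$. This is why a uniform excitation level does not conflict with the obstruction in [5]. It also makes (2.2) stiff. Our results concern the continuous-time law, and we do not claim that the duration of the initial transient is uniform in $n$.

## 5. Examples

The first example shows what the identifier reports above the threshold. The second applies our results to the plants of [6]. The third bounds what any change of filter can achieve.

**Example 5.1.** Let $G(s)=F(s)=e^{-\tau s}$, with $R=1$ and $L=0$. Take a constant frequency $\omega$ such that $\vartheta=\tau\omega\in(\theta,2\pi-\theta)$. We claim that
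$$\bar F_n(s)\to-\frac{\omega\sinh(\theta s/\omega)}{(\pi-\theta)\,s}\quad\text{locally uniformly.}\tag{5.1}$$
Thus for $\sigma=1$ the estimates of $(p_0,p_1)=(1,-\tau)$ tend to $(-0.836\ldots,0)$. The reconstructed gain has the wrong sign, and the reconstructed delay is zero.

To prove (5.1), give the complex polynomials of degree at most $n$ the inner product $\langle p,q\rangle=\sum_{\mathcal N}w_mp(m)\overline{q(m)}$, with norm $\|\cdot\|$. By Lemma 4.1 and conjugate symmetry, $h_n(z)=\bar F_n(j\omega z)$ is the orthogonal projection of $e^{-j\vartheta z}$ onto this space. Define $K_n$ in this space by $\langle p,K_n\rangle=p(0)$. With $w(z)=(1+z^2/(\sigma N)^2)^{-N}$, we have
$$\langle p,h_n+K_n\rangle=\sum_{m=-N}^Nw(m)p(m)e^{j\vartheta m}.\tag{5.2}$$

We first show that this sum is exponentially small. Put $\vartheta'=\min\{\vartheta,2\pi-\vartheta\}>\theta$ and
$$\chi(\zeta)=g(\zeta)-\log|1+\zeta^2/\sigma^2|-\vartheta'|\operatorname{Im}\zeta|.$$
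By Lemma 3.1(b, c), there is a small $\varepsilon>0$ such that $\chi(x+jy)\le-V(x)-c|y|$ for $|x|,|y|\le2\varepsilon$. The terms of (5.2) with $|m|>\varepsilon N$ contribute at most $\sqrt{2N}e^{-NV(\varepsilon)}\|p\|$. The remaining terms sum to
$$\oint\frac{w(z)p(z)e^{j\vartheta z}}{e^{2\pi jz}-1}\,dz,$$
taken around the square centred at zero with half-side $\lfloor\varepsilon N\rfloor+\frac12$.

On this contour $|e^{j\vartheta z}/(e^{2\pi jz}-1)|\le2e^{-\vartheta'|\operatorname{Im}z|}$. By Proposition 3.3, the integrand has modulus at most
$$C\|p\|e^{N\chi(z/N)+CN^{2/3}}\le Ce^{-cN}\|p\|.$$
So $\|h_n+K_n\|\to0$. By Proposition 3.3 again, $h_n+K_n\to0$ locally uniformly.

It remains to find the limit of $K_n$. The polynomial $k_n=K_n/K_n(0)$ minimizes $\|p\|$ subject to $p(0)=1$, and $K_n=k_n/\|k_n\|^2$. For $0<\theta'<\theta$, apply Proposition 3.5 to $\sinh(\theta's)/(\theta's)$ with frequency $1$ and $L=1$. This gives
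$$\limsup\|k_n\|^2\le\sum_{m\ne0}\Big(\frac{\sin\theta'm}{\theta'm}\Big)^2=\frac\pi{\theta'}-1.$$
Letting $\theta'\uparrow\theta$, we get $\limsup\|k_n\|^2\le\pi/\theta-1$.

By Proposition 3.3, the $k_n$ form a normal family. Each subsequential limit $h$ has type at most $\theta$ and satisfies $h(0)=1$. By Fatou's lemma, $\sum_{m\ne0}|h(m)|^2\le\liminf\|k_n\|^2$ along the subsequence.

An entire function of type less than $\pi$ with square-summable values at the integers belongs to $L^2(\mathbb R)$ [13]. The Paley–Wiener and sampling theorems therefore give
$$1=|h(0)|^2\le\frac\theta\pi\int_{\mathbb R}|h|^2=\frac\theta\pi\sum_{m\in\mathbb Z}|h(m)|^2\le1.$$
Equality in the Cauchy–Schwarz step forces $h(z)=\sin(\theta z)/(\theta z)$, and it follows that $\|k_n\|^2\to\pi/\theta-1$. This proves (5.1).

The same plant shows the best excitation level compatible with correct identification. With the supremum taken over all frequency sequences for which (2.4) holds,
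$$\sup\ \limsup_{n\to\infty}\kappa_n^*=\exp\big(-2\tau+O(\tau^{2/3})\big)\qquad\text{as }\tau\to\infty.\tag{5.3}$$
Indeed, $M_n$ does not depend on $\tau$ here, so neither do the constants in (4.3) with $\bar\omega=1$. By Theorem 4.3(b), every limit point $\omega$ of $(\omega_n)$ lies in $[0,\theta/\tau]$. Along the corresponding subsequence,
$$\limsup\log\kappa_n^*\le-2\theta/\omega+C\omega^{-2/3},$$
read as $-\infty$ if $\omega=0$. For large $\tau$ this bound is greatest at $\omega=\theta/\tau$. Conversely, the constant frequency $\theta/(\tau+1)$ satisfies (2.4) and attains (5.3). The leading term $-2\tau$ is the same for every $\sigma>\sigma_0$.

**Example 5.2.** Let $\sigma=1$ and consider the three plants in [6, Section 5], with time-invariant parameters.

The delay plant $1.5e^{-0.1s}/(s^2+0.3s+1)$ is in case I, with $\tau=0.1$ and $\rho=1$. The heat equation is in case II, with $R=1$ and $F=\mu\sinh\mu$, where $\mu^2$ is affine in $s$. So Assumption 2.1(iii) holds for it and $\tau=0$.

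The wave equation is in case II, with $R=1$ and $F(s)=z(1)$, where
$$(b^2z')'=s^2z,\qquad z(0)=1,\quad z'(0)=s,\qquad b(\xi)=\sqrt{20+10\xi}.$$
The functions $\psi_\pm=z\pm bz'/s$ satisfy
$$\psi_\pm'=\pm\frac sb\psi_\pm\mp\frac{b'}{2b}(\psi_+-\psi_-),\qquad\psi_\pm(0)=1\pm b(0).$$
Gronwall's inequality gives $|F(s)|\le C\exp(|\operatorname{Re}s|\int_0^1b^{-1})$. For real $s\ge1$ we have $z,z'>0$, so $|\psi_-|\le\psi_+$ and $\psi_+(\xi)\ge c\exp(s\int_0^\xi b^{-1})$. Since also $\int_0^1\psi_+\le Cz(1)$, the type of $F$ is exactly $\int_0^1b^{-1}$.

Theorem 4.3 now gives the following thresholds for a fixed frequency as $n\to\infty$.

| Plant | $\tau$ | Frequency simulated in [6] | Threshold $\theta_*/\tau$ |
|---|---|---|---|
| Delay | $0.1$ | $1/12$ | $14.30\ldots$ |
| Heat | $0$ | $1/10$ | $\infty$ |
| Wave | $(\sqrt{30}-\sqrt{20})/5$ | $1/17$ | $7.11\ldots$ |

For the sequence $\omega_n=1/(n+1)$ of [6], Proposition 4.4(a) proves the hypothesis that was checked there numerically. For all three plants, Theorem 4.2 gives
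$$\log\kappa_n^*=-2H(1)\,n+O(n^{2/3}),\qquad e^{2H(1)}=8.18\ldots$$
At any fixed frequency below the threshold, it gives $\liminf\kappa_n^*>0$ instead.

**Example 5.3.** Fix $\omega$ and $\tau$ with $\tau\omega>\pi$, and consider
$$G_1(s)=\frac1{e^{\tau s}},\qquad G_2(s)=\frac1{e^{\tau s}+\frac12\sinh(\pi s/\omega)}.$$
The second is the transfer function of
$$y(t)=u(t-\tau)-\tfrac14y(t-\tau+\pi/\omega)+\tfrac14y(t-\tau-\pi/\omega),$$
which is exponentially stable because $\frac14+\frac14<1$. Both plants satisfy Assumption 2.1 in case II, with type $\tau$.

The two transfer functions agree at every point $jm\omega$, but their coefficients $q_1$ differ by $\pi/(2\omega)$. Hence no estimator whose limit is determined by the steady-state response to harmonics of $\omega$ is correct for both. On the other hand, $\theta\uparrow\pi$ as $\sigma\downarrow\sigma_0$. So the filters (2.1) come arbitrarily close to the best threshold available to such estimators.

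## 6. Conclusions

For plants satisfying Assumption 2.1 and bounded frequency sequences, the identifier of [6] needs no excitation hypothesis below $\tau\limsup\omega_n=\theta_*$, and its convergence theorem is false above that value. A fixed frequency below the threshold gives an exponentially small bias together with an excitation level independent of the order. A change of filter can raise the threshold towards $\pi$, but not beyond it.

We have not treated equality at the threshold, unbounded frequency sequences when $\tau=0$, or plants whose numerator and denominator are both transcendental. It would also be useful to have a discretization of (2.2) that keeps the uniform rate despite the stiffness noted in Remark 4.5.

## Appendix A

We prove Lemma 3.1. By (2.5), $2a\sqrt{\sigma^2+r^2}=\sigma$. Also $a<\frac12<r$. Let $D(z)=\sqrt{z^2-r^2}$ be analytic off $[-r,r]$ with $D(z)\sim z$ at infinity. Using the principal logarithm, put
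$$\mathcal C(z)=\frac{z-2aD(z)}{\sigma^2+z^2}+\log\frac{D(z)+a}{D(z)-a}.$$
The first numerator vanishes at $\pm j\sigma$, and $D(z)\in[-a,a]$ only if $z\in[-1,1]$. So $\mathcal C$ is analytic off $[-1,1]$. At infinity, $\mathcal C(z)\sim1/z$.

The boundary values from above are continuous apart from logarithmic singularities at $\pm1$. For $|x|<r$ they are obtained by setting $D=j\sqrt{r^2-x^2}$, which gives
$$\mathcal C(x+j0)=V'(x)-j\pi\lambda(x).$$
For $r<x<1$ we have $0<D<a$ and
$$\mathcal C(x+j0)=V'(x)+\bigg[\log\frac{a+D}{a-D}-\frac{2aD}{\sigma^2+x^2}\bigg]-j\pi.$$
The interval $(-1,-r)$ is symmetric. Cauchy's formula now gives $\mathcal C(z)=\int_{-1}^1\lambda(t)(z-t)^{-1}dt$. Consequently $\int_{-1}^1\lambda=1$, $\partial_xg=\operatorname{Re}\mathcal C$ and $\partial_yg=-\operatorname{Im}\mathcal C$.

The bracket above is bounded near $r$ and is at least $2D/a-2aD/r^2\ge0$. Since $g(0)=V(0)=0$, this proves (b). Part (c) follows from $\pi\lambda(0)=\varphi+2ar/\sigma^2=\theta$.

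For (a), write $v=\sqrt{r^2-x^2}\in[0,r]$. Then $\pi\lambda\ge2\arctan(a/r)=\varphi$, and
$$\pi(1-\lambda)=2\arctan\frac va-\frac{2av}{\sigma^2+r^2-v^2}.$$
The right side is concave in $v$, vanishes at $v=0$ and equals $\pi-\theta>0$ at $v=r$. So it is at least $(\pi-\theta)v/r$, which completes (a).

For (d), the identity $4a^2(t^2+r^2)-t^2=(1-4a^2)(\sigma^2-t^2)$ shows that $-\operatorname{Im}\mathcal C(jt)$ is the integrand in (2.6). Hence $g(jy)=H(y)$ for $y\ge0$, and $H(y)\le\theta y$ by concavity. The other assertions in (d) hold for the integrand $\log|1-z^2/t^2|$ at each $t\in(0,1)$. ∎
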